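\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb R}
\newcommand{\scal}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bA}{\mathbf A}
\newcommand{\bE}{\mathbf E}
\newcommand{\bL}{\mathbf L}
\newcommand{\bR}{\mathbf R}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bD}{\boldsymbol\Delta}
\newcommand{\ba}{\mathbf a}
\newcommand{\bp}{\mathbf p}
\newcommand{\bu}{\mathbf u}
\newcommand{\bw}{\mathbf w}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\cD}{\mathcal D}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
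\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}

\title{\textsc{Gap vectors of compositions and convex combinations
without cycles: convergence for proximal mappings and sharp growth for
firmly nonexpansive mappings}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Asymptotic regularity of a composition says that the steps taken during
one sweep eventually cancel. We study the steps themselves, without
assuming that the composition has a fixed point. For proximal mappings on
a Hilbert space, we prove that they converge strongly whenever a natural
dual problem is feasible, and that their limit is its solution. In
particular, cyclic projections onto finitely many arbitrary nonempty
closed convex sets always compute the difference vectors of the geometry
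conjecture. For firmly nonexpansive mappings that each have a fixed point,
convergence fails in the plane, even under cyclic monotonicity of any
prescribed finite order. We show that the worst-case size of the steps in
the $n$th sweep in dimension $d$ then has exact order $\min\{d,\log n\}$.
The convergence theorem and the upper bounds hold for arbitrarily nested
compositions and convex combinations.
\end{abstract}

{\small\noindent
{\bfseries 2020 Mathematics Subject Classification:}
Primary 47H05, 47H09; Secondary 47J26, 49N15, 90C25.

\noindent{\bfseries Keywords:}
Asymptotic regularity, cyclic projections, firmly nonexpansive mapping,
gap vector, inconsistent feasibility problem, phantom cycle, proximal
mapping.}

\section{Introduction and Standing Assumptions}

Our data are as follows:
\begin{equation}
\boxed{\text{$X$ is a real Hilbert space, $I:=\{1,\ldots,m\}$, and
$T_i=(\Id+A_i)^{-1}$ for $i\in I$,}}
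\end{equation}
where each $A_i\colon X\rightrightarrows X$ is maximally monotone. Thus the
$T_i$ are arbitrary \emph{firmly nonexpansive} mappings. When
$A_i=\partial f_i$ for a proper lower semicontinuous convex function $f_i$,
we obtain the \emph{proximal mapping} $T_i=\Prox_{f_i}$; indicator
functions give \emph{projectors}. Standard facts of convex analysis and
monotone operator theory, all contained in \cite{BC}, are used freely.

One sweep of the composition $T_m\cdots T_1$ visits the points $x$,
$T_1x$, $T_2T_1x$, and so on. We call the $m$-tuple of their successive
differences the \emph{gap vector} of the sweep. Extending Bauschke's theorem
on projectors \cite{B03}, Bauschke, Mart\'{\i}n-M\'arquez, Moffat and Wang
\cite{BMMW} showed that asymptotic regularity ($T^nx-T^{n+1}x\to0$ for all
$x$) passes from the $T_i$ to their composition and to their convex
combinations. For the composition, this means that the \emph{sum} of the
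entries of the gap vector tends to $0$ as the sweeps are repeated. The later
results in \cite{BM,Koh,Sip} concern the limit of this sum and its speed of
convergence.

Less is known about the entries, although they are what measures the
inconsistency of the problem. They converge if the composition has a fixed
point, that is, if there is a \emph{cycle}; see \cite{GPR,BBL} and the
survey \cite{CZ}. Without cycles, the cases of two projectors and of two
proximal mappings are treated in \cite{BB} and \cite{BCR}. There the
iteration is an alternating minimization, whereas for $m\geq3$ no functional
characterizes the cycles \cite{BCC}. A candidate for the limit has been
available since Alwadani, Bauschke, Revalski and Wang \cite{ABRW} proved the
geometry conjecture of \cite{BBL}. They used duality to attach ``difference
vectors'' to any finite family of nonempty closed convex sets, and
\cite{ABW,BW} extended the construction to ``generalized'' or ``phantom''
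gap vectors of convex functions. To our knowledge, it was not known for
$m\geq3$ whether the iteration finds these vectors, even for projectors.

\emph{Our purpose is to determine how gap vectors behave when no cycle is
assumed to exist.}

The answer has two parts. Theorem~\ref{t:prox} is a dichotomy for proximal
mappings. If the dual problem is feasible, then the gap vectors converge
strongly to its solution; otherwise they leave every sublevel set of a
regularized dual objective. The first alternative always holds for
projectors. Theorem~\ref{t:sharp} concerns firmly nonexpansive mappings,
each with a fixed point. For these the gap vectors need not converge
(Example~\ref{ex:plane}), and their worst-case size in the $n$th sweep has
exact order
\[
\min\{\dim X,\ \log(n+2)\}.
\]
Consequently, they are always bounded precisely when $X$ is
finite-dimensional.

To treat compositions and convex combinations together, we fix numbers
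$\lambda_i>0$ and $l_{ij}\in\RR$ for $j<i$, and put
\begin{equation}
\boxed{\bY:=X^m,\quad
\scal{\bu}{\bu'}:=\sum_{i\in I}\lambda_i\scal{u_i}{u_i'},\quad
\bE x:=(x)_{i\in I},\quad
(\bL\bu)_i:=u_i+\sum_{j<i}l_{ij}u_j.}
\end{equation}
Then $\bE^*\bu=\sum_i\lambda_iu_i$. For $x\in X$, the \emph{gap vector}
$\bu(x)=(u_i)_{i\in I}$ and the point $Sx$ are defined recursively by
\begin{equation}\label{e:S}
\boxed{u_i:=(\Id-T_i)\Big(x-\sum_{j<i}l_{ij}u_j\Big),\qquad
Sx:=x-\bE^*\bu(x).}
\end{equation}
We require that, for some $\kappa>0$,
\begin{equation}\label{e:kappa}
\boxed{(\forall\bu\in\bY)\quad
Q(\bu):=2\scal{\bu}{\bL\bu}-\|\bE^*\bu\|^2\geq\kappa\|\bu\|^2.}
\end{equation}
The choice $\lambda_i=l_{ij}=1$ gives $S=T_m\cdots T_1$. The choice
$\sum_i\lambda_i=1$ and $l_{ij}=0$ gives $S=\sum_i\lambda_iT_i$. In both
cases \eqref{e:kappa} holds with $\kappa=1$. Finally,
\begin{equation}
\boxed{x_0\in X,\qquad x_{n+1}:=Sx_n,\qquad
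\bu_n=(u_{n,i})_{i\in I}:=\bu(x_n).}
\end{equation}
This is an iteration of Uzawa type (compare \cite{Tseng}), and
\eqref{e:kappa} is a strict form of the algebraic stability condition for
Runge--Kutta methods \cite{BuBu}.

\section{Properties of the Operator $S$}

We first note that the framework is closed under both operations.

\begin{proposition}\label{p:closed}
The following hold.
\begin{enumerate}
\item If $0<\lambda<2$, then $(1-\lambda)\Id+\lambda T_1$ has the form
\eqref{e:S}, with $\kappa=2-\lambda$.
\item If $S'$ and $S''$ have the form \eqref{e:S}, with constants $\kappa'$
and $\kappa''$, then so do $S''S'$ and $\theta S'+(1-\theta)S''$ for
$0<\theta<1$, with constant $\min\{\kappa',\kappa''\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i): Take $m=1$ and $\lambda_1=\lambda$.

(ii): Concatenate the two lists of mappings. For $S''S'$, keep the weights
and set $\bL(\bu',\bu''):=(\bL'\bu',\,\bE''(\bE')^*\bu'+\bL''\bu'')$. Then
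$Q(\bu',\bu'')=Q'(\bu')+Q''(\bu'')$. For the convex combination, multiply
the two lists of weights by $\theta$ and $1-\theta$, and set
$\bL:=\bL'\times\bL''$. Convexity of $\|\cdot\|^2$ gives
$Q(\bu',\bu'')\geq\theta Q'(\bu')+(1-\theta)Q''(\bu'')$.
\end{proof}

The operator $\bA:=A_1\times\cdots\times A_m$ is monotone on $\bY$, and
\eqref{e:S} says that
\begin{equation}\label{e:incl}
\bu(x)\in\bA\big(\bE x-\bL\bu(x)\big).
\end{equation}

\begin{proposition}\label{p:basic}
For all $x$ and $x'$ in $X$,
\begin{equation}\label{e:basic}
\|Sx-Sx'\|^2+\kappa\|\bu(x)-\bu(x')\|^2\leq\|x-x'\|^2.
\end{equation}
\end{proposition}
\begin{proof}
Put $\bw:=\bu(x)-\bu(x')$. By \eqref{e:incl} and \eqref{e:kappa},
$2\scal{x-x'}{\bE^*\bw}\geq2\scal{\bw}{\bL\bw}\geq
\|\bE^*\bw\|^2+\kappa\|\bw\|^2$. Now expand $\|x-x'-\bE^*\bw\|^2$.
\end{proof}

If $c\in\Fix S$, then \eqref{e:basic} yields $\bu_n\to\bu(c)$ at once. In
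general, it allows us to apply the following result.

\begin{fact}[Bruck and Reich]\label{f:BR}
{\rm(A special case of \cite[Corollary~1.5]{BR}.)}
Let $T\colon X\to X$ and $\sigma>0$ satisfy
$\|Tx-Tx'\|^2+\sigma\|(\Id-T)x-(\Id-T)x'\|^2\leq\|x-x'\|^2$ for all
$x,x'$. Then $(T^nx-T^{n+1}x)$ converges strongly for every $x\in X$.
\end{fact}

Hence $\bE^*\bu_n=x_n-x_{n+1}$ always converges strongly.

\section{Proximal Mappings}

In this section and the next, $T_i=\Prox_{f_i}$ for every $i\in I$. On $\bY$
we set
\begin{equation}
\boxed{F(\bp):=\sum_{i\in I}\lambda_if_i(p_i),\quad G:=F^*,\quad
D:=\bE^*(\dom G),\quad v:=P_{\overline D}\,0.}
\end{equation}
Thus $G(\bu)=\sum_i\lambda_if_i^*(u_i)$ and
$D=\sum_i\lambda_i\dom f_i^*$. Since $\bA=\partial F$, inclusion
\eqref{e:incl} becomes
\begin{equation}\label{e:dualincl}
\bE x_n-\bL\bu_n\in\partial G(\bu_n).
\end{equation}
If every $f_i$ is bounded below, in particular if every $T_i$ has a fixed
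point, then $v=0\in D$.

The next result provides the limit. It also provides approximate Lagrange
multipliers, which will replace the missing fixed points of $S$.

\begin{proposition}\label{p:dual}
Suppose that $v\in D$. Then the following hold.
\begin{enumerate}
\item There is exactly one $\by\in\dom G$ such that $\bE^*\by=v$ and
\begin{equation}\label{e:dual}
(\forall\bu\in\bY)\quad\bE^*\bu=v\ \Rightarrow\
G(\by)\leq G(\bu)+\scal{\bL\by}{\bu-\by}.
\end{equation}
\item Set $H(\bw):=G(\by+\bw)-G(\by)+\scal{\bL\by}{\bw}$ and, for $c\in X$,
\begin{equation}\label{e:eps}
\varepsilon(c):=\sup_{\bw\in\bY}
\Big(\scal{c}{\bE^*\bw}-H(\bw)-\tfrac\kappa4\|\bw\|^2\Big).
\end{equation}
Then $\inf\varepsilon(X)=0$.
\item For $n\geq1$, set
\begin{equation}\label{e:Phi}
\Phi(n):=\inf_{c\in X}\Big(\frac{\|x_0-c\|^2}{n}+2\varepsilon(c)\Big).
\end{equation}
Then $\Phi(n)\downarrow0$, and $n\Phi(n)$ is nondecreasing.
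\end{enumerate}
\end{proposition}
\begin{proof}
(i): Let $G_v$ equal $G$ where $\bE^*\bu=v$, and $+\infty$ elsewhere. This
function is proper, lower semicontinuous and convex. The operator
$\partial G_v+\bL$ is maximally monotone and, by \eqref{e:kappa}, strongly
monotone. It therefore has exactly one zero.

(ii): The convex function $H+\frac\kappa4\|\cdot\|^2$ is bounded below and
has weakly compact sublevel sets. Hence the same is true of
$\varphi(r):=\inf\{H(\bw)+\frac\kappa4\|\bw\|^2\mid\bE^*\bw=r\}$, and so
$\varphi=\varphi^{**}$. By \eqref{e:dual}, $\varphi(0)=0$. Since
$\varepsilon=\varphi^*$, we get $\inf\varepsilon(X)=-\varphi^{**}(0)=0$.

(iii): This follows from (ii).
\end{proof}

Here is the first main result. Its proof establishes convergence in the
mean and then rules out exceptional sweeps by an approximate energy
inequality.

\begin{theorem}\label{t:prox}
The following hold.
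\begin{enumerate}
\item If $v\in D$, then $\bu_n\to\by$ strongly and $G(\bu_n)\to G(\by)$.
More precisely, there is a constant $C$, depending only on $\kappa$,
$\|\bL\|$ and $\|\bE\|$, such that for every $n\geq1$,
\begin{equation}\label{e:rate}
\|\bu_n-\by\|^2+n\|x_n-x_{n+1}-v\|^2+\frac1n\|x_n+nv-x_0\|^2
\leq C\,\Phi(n).
\end{equation}
\item If $v\notin D$, then $G(\bu_n)+\|\bu_n\|^2\to+\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): The symbol $\lesssim$ hides constants depending only on $\kappa$,
$\|\bL\|$ and $\|\bE\|$. Put
\[
\bw_n:=\bu_n-\by,\quad r_n:=\bE^*\bw_n=x_n-x_{n+1}-v,\quad
\beta_n:=\scal{v}{r_n},\quad V_n:=\scal{x_n}{r_n}-H(\bw_n).
\]
Since $v+r_n\in D$ and $v=P_{\overline D}0$, we have $\beta_n\geq0$. By
\eqref{e:dualincl},
\begin{equation}\label{e:subH}
\bE x_n-\bL\bw_n\in\partial H(\bw_n).
\end{equation}
Testing \eqref{e:subH} at the origin, where $H$ vanishes, gives
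\begin{equation}\label{e:Vlow}
2V_n\geq2\scal{\bw_n}{\bL\bw_n}\geq\|r_n\|^2+\kappa\|\bw_n\|^2.
\end{equation}

\emph{Step 1: convergence in the mean.}
Fix $c\in X$ and put $z_n:=x_n+nv-c$, so that $z_{n+1}=z_n-r_n$. By
\eqref{e:eps},
\[
V_n\leq\scal{z_n}{r_n}-n\beta_n+\varepsilon(c)+\tfrac\kappa4\|\bw_n\|^2.
\]
Because $2\scal{z_n}{r_n}=\|z_n\|^2-\|z_{n+1}\|^2+\|r_n\|^2$, this reads
\[
\|z_{n+1}\|^2+2n\beta_n+
\Big(2V_n-\|r_n\|^2-\tfrac\kappa2\|\bw_n\|^2\Big)
\leq\|z_n\|^2+2\varepsilon(c).
\]
By \eqref{e:Vlow}, the bracket is at least $\frac\kappa2\|\bw_n\|^2$. As
$\|r_n\|\leq\|\bE\|\|\bw_n\|$, a fixed multiple of the bracket also
dominates $V_n$. Summing and taking the infimum over $c$, we obtain, for
$N\geq1$,
\begin{equation}\label{e:mean}
\sum_{n=0}^{N-1}\big(\|\bw_n\|^2+V_n+n\beta_n\big)\lesssim N\Phi(N),
\qquad\|x_N+Nv-x_0\|^2\leq4N\Phi(N).
\end{equation}

\emph{Step 2: an approximate energy inequality.}
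Testing \eqref{e:subH} at $\bw_{n+1}$ gives
\[
H(\bw_{n+1})-H(\bw_n)\geq
\scal{x_n}{r_{n+1}-r_n}-\scal{\bL\bw_n}{\bw_{n+1}-\bw_n}.
\]
Hence
$V_n-V_{n+1}\geq\scal{v+r_n}{r_{n+1}}-\scal{\bL\bw_n}{\bw_{n+1}-\bw_n}$,
that is,
\begin{equation}\label{e:energy}
\beta_{n+1}+\|r_n\|^2\leq V_n-V_{n+1}
+\scal{(\bL-\bE\bE^*)\bw_n}{\bw_{n+1}-\bw_n}.
\end{equation}
Put $e_n:=\|x_n-x_{n+1}\|^2-\|v\|^2=\|r_n\|^2+2\beta_n\geq0$. Applied to
$x_n$ and $x_{n+1}$, inequality \eqref{e:basic} says that
$\kappa\|\bw_{n+1}-\bw_n\|^2\leq e_n-e_{n+1}$. So $(e_n)$ is nonincreasing
and
\begin{equation}\label{e:tail}
\kappa\sum_{n\geq N}\|\bw_{n+1}-\bw_n\|^2\leq e_N.
\end{equation}

\emph{Step 3: $ne_n\lesssim\Phi(n)$.}
Let $N\geq1$. By \eqref{e:mean}, there is $k\in\{N,\ldots,2N-1\}$ with
$V_k\lesssim\Phi(N)$. Sum \eqref{e:energy} from $k$ to $3N-1$. The left
side is at least $\frac12\sum_{n=2N}^{3N-1}e_n\geq\frac N2e_{3N}$. On the
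right, use $V_{3N}\geq0$, the Cauchy--Schwarz inequality, \eqref{e:mean}
and \eqref{e:tail}. This gives
\[
3Ne_{3N}\leq C_1\Big(\Phi(N)+\sqrt{\Phi(N)\,Ne_N}\Big)
\]
with $C_1\lesssim1$. Moreover, \eqref{e:mean} with $N=2$ gives
$e_1\leq C_2\Phi(1)$ with $C_2\lesssim1$. Choose $M\geq C_2$ such that
$3C_1(1+\sqrt M)\leq M$. Since $\Phi(N)\leq3\Phi(3N)$, induction shows that
$Ne_N\leq M\Phi(N)$ whenever $N$ is a power of $3$. If $N\leq n<3N$ for
such an $N$, then $ne_n\leq3Ne_N\leq9M\Phi(n)$.

\emph{Step 4: conclusion.}
By \eqref{e:mean}, \eqref{e:tail} and Step~3,
\[
\|\bw_n\|\leq\min_{n\leq k<2n}\|\bw_k\|
+\sum_{k=n}^{2n-1}\|\bw_{k+1}-\bw_k\|
\lesssim\sqrt{\Phi(n)}+\sqrt{ne_n}\lesssim\sqrt{\Phi(n)}.
\]
Together with $\|r_n\|^2\leq e_n$ and \eqref{e:mean}, this proves
\eqref{e:rate}. Finally, $V_n\geq0$, $\beta_n\geq0$ and \eqref{e:rate} give
$H(\bw_n)\leq\scal{x_n+nv}{r_n}\to0$. Lower semicontinuity of $H$ now yields
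$H(\bw_n)\to0$, and so $G(\bu_n)\to G(\by)$.

(ii): By Fact~\ref{f:BR}, $\bE^*\bu_n$ converges to some
$v'\in\overline D$; hence $x_n/n\to-v'$. Fix $\bu\in\dom G$. By
\eqref{e:dualincl},
\[
\scal{x_n}{\bE^*\bu_n-\bE^*\bu}\geq
G(\bu_n)-G(\bu)+\scal{\bL\bu_n}{\bu_n-\bu}.
\]
The right side is bounded below, because $G$ has a continuous affine
minorant and $\bL$ is strongly monotone. Dividing by $n$ gives, in the
limit, $\scal{v'}{v'-\bE^*\bu}\leq0$. Thus $v'=v$. Now suppose that
$G(\bu_n)+\|\bu_n\|^2$ is bounded above along a subsequence. That
subsequence of $(\bu_n)$ is bounded, and each of its weak cluster points
$\bu$ satisfies $G(\bu)<+\infty$ and $\bE^*\bu=v$. Therefore $v\in D$.
\end{proof}

\begin{remark}
The limit $\by$ does not depend on $x_0$. If $c\in\Fix S$, then $v=0$,
$\by=\bu(c)$ and $\varepsilon(c)=0$, so that
$\Phi(n)\leq\dist^2(x_0,\Fix S)/n$. Alternative (ii) makes no assertion
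about $(\bu_n)$ alone: for $m=1$, that sequence always converges.
\end{remark}

\section{Composition and Convex Combination}

We now identify the limit in the two basic cases. Let $\bD:=\bE(X)$ be the
diagonal, and let $\bR(p_1,\ldots,p_m):=(p_m,p_1,\ldots,p_{m-1})$.

\begin{corollary}\label{c:comp}
Let $S=T_m\cdots T_1$, and suppose that $0\in\sum_i\dom f_i^*$. Put
$\bp_n:=(T_i\cdots T_1x_n)_{i\in I}$, and let $\overline F$ be the lower
semicontinuous hull of $\bp\mapsto\inf_{x\in X}F(\bp+\bE x)$. Then there is
$\bz\in\bY$, independent of $x_0$, such that the following hold.
\begin{enumerate}
\item $\bz=\Prox_{\overline F}(\bR\bz)$.
\item $\bp_n-\bE x_n\to\bz$ and $\bu_n\to\bR\bz-\bz$, both strongly.
\item $F(\bp_n)\to\overline F(\bz)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Here $v=0\in D$ and $\ker\bE^*=\bD^\perp$. Put $\bz:=-\bL\by$. Since $\bL$
forms partial sums and $\sum_iy_i=0$, we have $\bR\bz-\bz=\by$. (This right
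inverse of $\Id-\bR$ appears in \cite[Section~2]{BMMW}.) Condition
\eqref{e:dual} says that $\bz\in\partial(G+\iota_{\bD^\perp})(\by)$. As
$(G+\iota_{\bD^\perp})^*=\overline F$, we get
$\bR\bz-\bz\in\partial\overline F(\bz)$, which is (i). Item (ii) follows
from Theorem~\ref{t:prox}(i), because $\bp_n=\bE x_n-\bL\bu_n$. Finally,
$\scal{x_n}{x_n-x_{n+1}}\to0$ by \eqref{e:rate}, and therefore
\[
F(\bp_n)=\scal{x_n}{x_n-x_{n+1}}-\scal{\bL\bu_n}{\bu_n}-G(\bu_n)
\to\scal{\bz}{\by}-G(\by)=\overline F(\bz).\qedhere
\]
\end{proof}

A point satisfying (i) is a generalized, or phantom, cycle in the sense of
\cite{ABW,BW}. So the polygon traced by one sweep converges, up to
translation, to a phantom cycle, even if it drifts off to infinity. For
projectors no hypothesis remains.

\begin{corollary}
Let $C_1,\ldots,C_m$ be nonempty closed convex subsets of $X$. Set
$x_{n,0}:=x_n$, $x_{n,i}:=P_{C_i}x_{n,i-1}$ and $x_{n+1}:=x_{n,m}$. Then,
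for every $i\in I$, the sequence $(x_{n,i-1}-x_{n,i})_n$ converges strongly
to a vector $y_i$ that is independent of $x_0$. Moreover, $\by=\bR\bz-\bz$
for a point $\bz$ satisfying
$\bz=P_{\overline{(C_1\times\cdots\times C_m)+\bD}}(\bR\bz)$.
\end{corollary}
\begin{proof}
Apply Corollary~\ref{c:comp} with $f_i=\iota_{C_i}$.
\end{proof}

Up to sign and indexing, the $y_i$ are the difference vectors of
\cite{ABRW}.

\begin{remark}
If $S=\sum_i\lambda_iT_i$ and $v\in D$, then $(x_n-T_ix_n)_{i\in I}$
converges strongly to the minimizer of $G+\frac12\|\cdot\|^2$ subject to
$\bE^*\bu=v$. In this case $S$ is a gradient step, and descent arguments
are available as well. By Proposition~\ref{p:closed},
Theorem~\ref{t:prox} also covers convex combinations of compositions
(string averaging), compositions of convex combinations (block iterations)
and their relaxed versions.
\end{remark}

\section{Firmly Nonexpansive Mappings}

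We return to general $T_i$, and assume from now on that
\begin{equation}
\boxed{(\forall i\in I)\quad\Fix T_i\neq\varnothing,\qquad
K:=\Big(\sum_{i\in I}\lambda_i\dist^2(x_0,\Fix T_i)\Big)^{1/2}.}
\end{equation}
For proximal mappings, this assumption forces $(\bu_n)$ to converge. Recall
that an operator is \emph{$k$-cyclically monotone} if
$\sum_{j=1}^k\langle a_j^*,a_j-a_{j+1}\rangle\geq0$ for all points
$(a_j,a_j^*)$ of its graph, where $a_{k+1}:=a_1$. Subdifferentials are the
maximally monotone operators with this property for every $k$. No single
$k$ is enough for convergence.

\begin{example}\label{ex:plane}
Let $k\geq2$, $\epsilon:=1/(72k^5)$ and $X=\RR^2$. Put
\[
A_1(s,z):=\Big(-\frac{\epsilon z^2}{s},\ (2+\epsilon\sin\log s)z\Big)
+N_{[1,+\infty[\,\times\RR}(s,z),\qquad A_2:=N_{\RR\times\{1\}}.
\]
Both operators are maximally monotone, are $k$-cyclically monotone, and have
zeros. For $S=T_2T_1$ and $x_0=(1,1)$, the sequence $(\bu_n)$ does not
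converge.
\end{example}
\begin{proof}
Take a cycle of $k$ points $(s_j,z_j)$ with $s_j\geq1$, and put
\begin{gather*}
\rho_j:=\frac{s_{j+1}}{s_j}-1,\quad\tilde\rho_j:=\min\{\rho_j,k\},\quad
c_j:=2+\epsilon\sin\log s_j,\\
\mu:=\min\{1,\max_j|\rho_j|\},\quad Z:=\max_j|z_j|,\quad
\omega:=\max_{j,l}|z_j-z_l|.
\end{gather*}
The cyclic sum for the single-valued part of $A_1$ is
$\Sigma:=\epsilon\sum_jz_j^2\rho_j+\sum_jc_jz_j(z_j-z_{j+1})$.

We have $\sum_j\tilde\rho_j\geq\mu^2/4$. Indeed, if some $\rho_j\geq k$,
then this sum is at least $1$. Otherwise it equals
$\sum_j(\rho_j-\log(1+\rho_j))$, and
$\rho-\log(1+\rho)\geq\frac14\min\{1,|\rho|\}^2$. Since
$|\tilde\rho_j|\leq k\mu$ and $0\leq Z^2-z_j^2\leq2Z\omega$, it follows that
\[
\sum_jz_j^2\rho_j\geq\sum_jz_j^2\tilde\rho_j
\geq\tfrac14(Z\mu)^2-2k^2Z\mu\omega.
\]
Next, $|c_{j+1}-c_j|\leq\epsilon\min\{2,|\log(1+\rho_j)|\}\leq4\epsilon\mu$,
$c_1\geq1$, and
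$\sum_jz_j(z_j-z_{j+1})=\frac12\sum_j(z_j-z_{j+1})^2\geq\omega^2/(2k)$.
Replacing each $c_j$ by $c_1$ changes $\Sigma$ by at most
$4k^2\epsilon Z\mu\omega$. Therefore
\[
\Sigma\geq\frac\epsilon4(Z\mu)^2-6k^2\epsilon Z\mu\omega
+\frac{\omega^2}{2k}\geq0,
\]
by the choice of $\epsilon$. So $A_1$ is $k$-cyclically monotone. It is
maximally monotone, being the sum of a continuous monotone mapping on a
closed convex set and the normal cone operator of that set
\cite[Theorem~3]{Rock}. It vanishes at $(2,0)$. The claims about $A_2$ are
clear.

Write $x_n=(s_n,1)$ and $T_1x_n=(s_{n+1},z_n)$. The resolvent equation gives
$z_n=1/(3+\epsilon\sin\log s_{n+1})$ and $s_{n+1}>s_n\geq1$. Hence the normal
cone does not contribute, and $s_{n+1}-s_n=\epsilon z_n^2/s_{n+1}$. It
follows that $s_n\to+\infty$ and $s_{n+1}-s_n\to0$. So $1$ and $-1$ are both
cluster points of $(\sin\log s_n)$, and $u_{n,2}=(0,z_n-1)$ has no limit.
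\end{proof}

It remains to ask how large the gap vectors can become. The dimension enters
through the next result. Its point is that increments over well separated
time scales are nearly orthogonal.

\begin{proposition}\label{p:scales}
Let $(\xi_k)_{k\geq0}$ be a sequence in $\RR^d$ such that
\begin{equation}\label{e:seq}
(\forall k,k')\quad
\|\xi_{k+1}-\xi_{k'+1}\|\leq\|\xi_k-\xi_{k'}\|\leq\sqrt{|k-k'|},
\end{equation}
and let $N=4^p$ for an integer $p\geq0$. Then
$\sum_{l=0}^p2^{-l}\|\xi_{N+4^l}-\xi_N\|\leq112\,d$.
\end{proposition}
\begin{proof}
Put $\Delta_j(k):=\xi_{k+j}-\xi_k$ and $g_l(k):=2^{-l}\Delta_{4^l}(k)$. Then
$\|g_l(k)\|$ is at most $1$ and is nonincreasing in $k$. Since
$\|\xi_{k'+j}-\xi_{k+j}\|\leq\|\xi_{k'}-\xi_k\|$, we have
\begin{equation}\label{e:mono}
\scal{\Delta_j(k)-\Delta_j(k')}{\xi_{k'}-\xi_k}\geq0.
\end{equation}
Fix $l<l'\leq p$. Put $j:=4^l$, $q:=2^{l'-l}$, $J:=4^{l'}=q^2j$, and
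\[
\theta(k):=\scal{g_l(k)}{g_{l'}(k)}
=\frac{\scal{\Delta_j(k)}{\Delta_J(k)}}{qj}.
\]
Use \eqref{e:mono} with $k'=k+J+tj$, where $0\leq t<q$. As
$\|\xi_{k'}-\xi_k-\Delta_J(k)\|\leq\sqrt{qj}$, we obtain
$\scal{\Delta_j(k)-\Delta_j(k')}{\Delta_J(k)}\geq-2j\sqrt q$. The average of
$\Delta_j(k')$ over $t$ telescopes and has norm at most $\sqrt{j/q}$, while
$\|\Delta_J(k)\|\leq q\sqrt j$. Hence
\begin{equation}\label{e:lower}
\theta(k)\geq-3/\sqrt q.
\end{equation}
Also, $\|\Delta_J(k+tj)-\Delta_J(k)\|\leq2\sqrt{qj}$ for $0\leq t<q$, so the
same telescoping gives
\[
\frac1q\sum_{t=0}^{q-1}\theta(k+tj)\leq3/\sqrt q.
\]
Since $qj$ divides $N$, the set $\{0,\ldots,N-1\}$ is a disjoint union of
such progressions. By \eqref{e:lower},
$\theta^2\leq|\theta|\leq\theta+6/\sqrt q$. Consequently,
\begin{equation}\label{e:orth}
\frac1N\sum_{k=0}^{N-1}\scal{g_l(k)}{g_{l'}(k)}^2\leq9\cdot2^{-|l-l'|/2}.
\end{equation}

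Let $b\geq1$ be an integer, and put $s:=8b+12$. Let $\Lambda$ consist of
those $l\leq p$ in a fixed residue class modulo $s$ for which
$\|g_l(N)\|>2^{-b}$. For $k<N$, the Gram matrix of the unit vectors
$g_l(k)/\|g_l(k)\|$, $l\in\Lambda$, has trace $|\Lambda|$ and rank at most
$d$. The sum of the squares of its entries is thus at least $|\Lambda|^2/d$.
Averaging over $k$ and using \eqref{e:orth}, we find
\[
\frac{|\Lambda|^2}{d}\leq
|\Lambda|\Big(1+18\cdot2^{4b}\sum_{t\geq1}2^{-st/2}\Big)\leq2|\Lambda|.
\]
So at most $2ds$ indices $l\leq p$ satisfy $\|g_l(N)\|>2^{-b}$. Therefore
$\sum_{l\leq p}\|g_l(N)\|\leq\sum_{b\geq1}2^{1-b}\cdot2d(8b+12)=112\,d$.
\end{proof}

We now compare averages over shorter and shorter terminal windows. This
device is familiar from the last-iterate analysis of subgradient methods
\cite{SZ}.

\begin{theorem}\label{t:upper}
For every $n\geq0$,
\[
\|\bu_n\|\leq\frac K\kappa\,
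\min\Big\{152\dim X,\ 4+\tfrac12\log_2(n+1)\Big\}.
\]
\end{theorem}
\begin{proof}
We may assume that $\rho:=K/\kappa>0$. Put
$\ba:=(P_{\Fix T_i}x_0)_{i\in I}$, a zero of $\bA$. By \eqref{e:incl},
$\scal{x_k-x_0}{\bE^*\bu_k}\geq\scal{\bu_k}{\bL\bu_k}-K\|\bu_k\|$. With
\eqref{e:kappa}, this gives
\[
\|x_{k+1}-x_0\|^2\leq\|x_k-x_0\|^2+\kappa\rho^2-\kappa(\|\bu_k\|-\rho)^2.
\]
Sum this, and use the nonexpansiveness of $S$ and the Cauchy--Schwarz
inequality, to obtain
\begin{equation}\label{e:holder}
\|x_{k+j}-x_k\|\leq\|x_j-x_0\|\leq\rho\sqrt{\kappa j},\qquad
\sum_{k=0}^n\|\bu_k\|\leq2(n+1)\rho.
\end{equation}
For $1\leq j\leq n+1$, put $\bar\bu_j:=\frac1j\sum_{k=n+1-j}^n\bu_k$. Then
$\bar\bu_1=\bu_n$ and $\|\bar\bu_j\|\leq2(n+1)\rho/j$. If $2j\leq n+1$, we
sum \eqref{e:basic} over the pairs $(x_k,x_{k+j})$ and find
\begin{equation}\label{e:chain}
\|\bar\bu_j-\bar\bu_{2j}\|
\leq\frac1{2j}\sum_{k=n+1-2j}^{n-j}\|\bu_{k+j}-\bu_k\|
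\leq\frac{\|x_{n+1-j}-x_{n+1-2j}\|}{2\sqrt{\kappa j}}\leq\frac\rho2.
\end{equation}
If $2^q\leq n+1<2^{q+1}$, then
$\|\bu_n\|\leq q\rho/2+\|\bar\bu_{2^q}\|\leq(q/2+4)\rho$. This is the
logarithmic bound.

Now suppose that $d:=\dim X$ is finite. The case $n=0$ is covered by
\eqref{e:holder}, so choose $N=4^p$ with $2N\leq n+1<8N$. The sequence
$\xi_k:=x_k/(\rho\sqrt\kappa)$ satisfies \eqref{e:seq}. For $j\leq N/2$ we
have $n+1-2j\geq N$, so \eqref{e:chain} gives
$\|\bar\bu_j-\bar\bu_{2j}\|\leq\rho\|\xi_{N+j}-\xi_N\|/(2\sqrt j)$. Sum this
over $j=4^l$ and $j=2\cdot4^l$, where $0\leq l<p$. Since
$\|\xi_{N+2j}-\xi_N\|\leq2\|\xi_{N+j}-\xi_N\|$, Proposition~\ref{p:scales}
yields
\[
\|\bu_n\|\leq\|\bar\bu_N\|+\tfrac\rho2(1+\sqrt2)\,112\,d
\leq(16+136\,d)\rho\leq152\,d\rho.\qedhere
\]
\end{proof}

\section{Sharpness}

In this section, $\lesssim$ and $\gtrsim$ hide absolute constants. We first
build a trajectory in continuous time. It contains one rotation for each
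dyadic time scale, and the rotations are slightly damped, one after the
other, as the final time approaches. For a differentiable curve $\gamma$,
write
\[
\cD[\gamma](s,t):=-\scal{\gamma'(t)-\gamma'(s)}{\gamma(t)-\gamma(s)}
=-\tfrac12(\partial_s+\partial_t)\|\gamma(t)-\gamma(s)\|^2.
\]
This quantity is additive over orthogonal components.

\begin{proposition}\label{p:curve}
There are absolute constants $\alpha>0$ and $C>0$ with the following
property. Let $r\geq1$ be an integer, $\delta:=2^{-r}$, and
$\eta(t):=-\frac18\log(1-t)$. Then there is a smooth curve
$\gamma\colon[0,1-\delta]\to\RR^{3r+4}$ such that, for all $s$ and $t$,
\begin{enumerate}
\item $\gamma(0)=0$, $\|\gamma'(t)\|\leq C\delta^{-1/2}$ and
$\|\gamma''(t)\|\leq C\delta^{-3/2}$;
\item $\cD[\gamma](s,t)\geq(\eta(t)-\eta(s))^2$;
\item $-\scal{\gamma'(t)}{\gamma(t)}\geq\eta(t)^2-\alpha^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
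Absolute constants $B_1,B_2,B_3\geq1$ will be chosen in this order. Put
\[
\psi(a):=\int_0^a\sigma^{-1/4}e^{-\sigma}\,d\sigma,\qquad
\chi(a):=-B_1e^{-a}-\psi(a),\qquad\rho(a):=B_2-e^{-a}.
\]
Let $\omega$ range over $\{1,2,4,\ldots,2^r\}$, identify $\mathbb C$ with
$\RR^2$, and define
\begin{align*}
p_\omega(t)&:=\omega^{-1/2}\big(\chi(\omega-\omega t)-\chi(\omega)\big),&
q_\omega(t)&:=\omega^{-1/2}\rho(\omega-\omega t)e^{\mathrm i\omega t},\\
c(t)&:=B_3\big(\sqrt{t+\delta}-\sqrt\delta\big),&
\tilde q_\omega(t)&:=q_\omega(t)-q_\omega(0)e^{-\omega t}.
\end{align*}
The components of $\gamma$ are $c$, all the $p_\omega$ and all the
$\tilde q_\omega$. Sums over $\omega$ will be estimated by the following
observation: for fixed $\nu>0$, the sum
$\sum_\omega\min\{(\omega\tau)^\nu,(\omega\tau)^{-\nu}\}$ is bounded
independently of $r$ and of $\tau>0$.

(i): Clearly $\gamma(0)=0$. For $k\in\{1,2\}$ we have
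$|\chi^{(k)}(a)|\lesssim a^{3/4-k}$, and hence
$|p_\omega^{(k)}|\lesssim\omega^{1/4}\delta^{3/4-k}$. Also
$|\tilde q_\omega^{(k)}|\lesssim\omega^{k-1/2}$ and
$|c^{(k)}|\lesssim\delta^{1/2-k}$. Now sum over $\omega\leq1/\delta$.

(ii): Fix $s<t$. Put $R:=(1-s)/(1-t)$ and $\mu:=1-1/R$. For each $\omega$,
put $a:=\omega(1-s)$ and $b:=\omega(1-t)=a/R$, and define the positive
numbers
\[
U:=e^{-b}-e^{-a},\qquad V:=\psi(a)-\psi(b),\qquad W:=\psi'(b)-\psi'(a).
\]
Then
\begin{equation}\label{e:Dp}
\cD[p_\omega]=(B_1U-V)(W-B_1U)\geq B_1UW-B_1^2U^2-VW.
\end{equation}
Differentiating
$\omega|q_\omega(t)-q_\omega(s)|^2=
(\rho(a)-\rho(b))^2+2\rho(a)\rho(b)(1-\cos(a-b))$ gives
\begin{equation}\label{e:Dq}
\begin{split}
\cD[q_\omega]&=-U^2+\big(e^{-a}\rho(b)+e^{-b}\rho(a)\big)(1-\cos(a-b))\\
&\geq-U^2+(B_2-1)e^{-a}(1-\cos(a-b)).
\end{split}
\end{equation}
We claim that there are absolute constants $C_0,c_0>0$, independent of the
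$B_j$, such that
\begin{align}
\sum_\omega U^2&\leq C_0\mu^2R^{1/8},&
\sum_\omega VW&\leq C_0\mu^2R^{1/4},\label{e:up}\\
\sum_\omega UW&\geq c_0\mu^2R^{1/4},&
\sum_\omega e^{-a}(1-\cos(a-b))&\geq c_0\mu^2.\label{e:down}
\end{align}
If $R\leq2$, then $a-b\leq2\mu b$, and the mean value theorem gives
$U^2\lesssim\mu^2b^2e^{-2b}$ and $VW\lesssim\mu^2b^{1/2}(1+b)e^{-2b}$. If
$R>2$, then $\mu>\frac12$ and
\[
U^2\leq e^{-b}a^{1/8}=R^{1/8}b^{1/8}e^{-b},\qquad
VW\leq\psi(a)b^{-1/4}\lesssim R^{1/4}\min\{a^{1/2},a^{-1/4}\}.
\]
In both cases, summation gives \eqref{e:up}. For \eqref{e:down}, choose one
$\omega$ with $a\in[\frac12,1]$. For this $\omega$,
\[
U\geq\frac\mu{2e},\qquad
W\geq\frac{R^{1/4}-1}{e}\geq\frac{\mu R^{1/4}}{4e},\qquad
1-\cos(a-b)\geq\frac{\mu^2}{16}.
\]
All other terms are nonnegative, so the claim follows.

Choose $B_1\geq(C_0+2)/c_0$, and put $C_1:=\frac14C_0^2(B_1^2+1)^2$. By
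\eqref{e:Dp}, \eqref{e:up} and \eqref{e:down},
\begin{equation}\label{e:sumDp}
\sum_\omega\big(\cD[p_\omega]-U^2\big)
\geq\mu^2\big(2R^{1/4}-C_0(B_1^2+1)R^{1/8}\big)
\geq\mu^2\big(R^{1/4}-C_1\big).
\end{equation}
Choose $B_2:=1+C_1/c_0$. Since $\frac18\log R\leq R^{1/8}-1\leq\mu R^{1/8}$,
inequalities \eqref{e:Dq}, \eqref{e:down} and \eqref{e:sumDp} yield
\begin{equation}\label{e:sumD}
\sum_\omega\big(\cD[p_\omega]+\cD[q_\omega]\big)\geq\mu^2R^{1/4}
\geq(\eta(t)-\eta(s))^2.
\end{equation}

It remains to replace $q_\omega$ by $\tilde q_\omega$. On $[s,t]$ and for
$k\in\{0,1,2\}$, we have $|q_\omega^{(k)}|\lesssim\omega^{k-1/2}$ and
$|(\tilde q_\omega-q_\omega)^{(k)}|\lesssim\omega^{k-1/2}e^{-\omega s}$. Put
$\sigma:=s+\delta$ and $\theta:=(t-s)/\sigma$. As $\omega\delta\leq1$, we
get, for $\nu\in\{\frac12,2\}$,
\[
\big|\cD[\tilde q_\omega]-\cD[q_\omega]\big|
\lesssim e^{-\omega s}\min\{1,\omega(t-s)\}^2
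\lesssim e^{-\omega\sigma}(\omega\sigma)^\nu\theta^\nu.
\]
The sum of these errors is $\lesssim\min\{\theta^{1/2},\theta^2\}$, with a
constant independent of $B_3$. On the other hand,
\[
\cD[c]=B_3^2\,\frac{(\sqrt{1+\theta}-1)^2}{2\sqrt{1+\theta}}
\gtrsim B_3^2\min\{\theta^{1/2},\theta^2\}.
\]
So $\cD[c]$ absorbs the errors once $B_3$ is large, and (ii) follows from
\eqref{e:sumD}.

(iii): We have
$-p_\omega'(t)p_\omega(t)=\cD[p_\omega](0,t)-p_\omega'(0)p_\omega(t)$, and
$|p_\omega'(0)p_\omega(t)|\lesssim e^{-\omega}$ because $\chi$ is bounded. By
\eqref{e:sumDp}, $\sum_\omega\cD[p_\omega](0,t)\geq\eta(t)^2-C_1$. Next,
$cc'\leq B_3^2/2$. If $\omega t\leq1$, then
$|\tilde q_\omega(t)||\tilde q_\omega'(t)|\lesssim\omega t$. If
$\omega t>1$, then
$\scal{\tilde q_\omega(t)}{\tilde q_\omega'(t)}\lesssim e^{-\omega t}$,
because $|q_\omega|$ is decreasing. Summing over $\omega$ proves (iii) for a
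suitable absolute constant $\alpha$.
\end{proof}

Discretizing this curve leads to the second main result.

\begin{theorem}\label{t:sharp}
Suppose that $X\neq\{0\}$, and consider either $S=T_2T_1$ or
$S=\frac12(T_1+T_2)$. Let $\Gamma_n(X)$ be the supremum of $\|\bu_n\|$ over
all firmly nonexpansive $T_1,T_2$ with fixed points and all $x_0$ for which
$K\leq1$. Then, for every $n\geq0$,
\[
\min\{\dim X,\log(n+2)\}\lesssim\Gamma_n(X)\lesssim
\min\{\dim X,\log(n+2)\}.
\]
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{t:upper}. Constant mappings show
that $\Gamma_n(X)\geq1$. Since $\|\bu_n\|/K$ is invariant under dilations of
$X$, it suffices to prove the following: if $r\geq1$, $\dim X\geq3r+5$ and
$n+1\geq4^r$, then there is an example with
\begin{equation}\label{e:goal}
x_0=0,\qquad K\leq2\alpha,\qquad\|\bu_n\|\geq\frac{r\log2}8-2C.
\end{equation}

Write $X=Z\times\RR$, and regard the curve $\gamma$ of
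Proposition~\ref{p:curve} as a curve in $Z$. Put $h:=(1-\delta)/(n+1)$.
Consider the subset of $X\times X$ consisting of $((0,2\alpha),(0,0))$ and
of the pairs
\[
\Big(\big(h^{-1/2}\gamma(t),\ \eta(t)+\alpha\big),\
\big(-h^{1/2}\gamma'(t),\ -\eta(t)-\alpha\big)\Big),
\qquad0\leq t\leq1-\delta.
\]
Items (ii) and (iii) of Proposition~\ref{p:curve} say exactly that this set
is monotone. Let $A_1$ be a maximally monotone extension of it. Then $T_1$
fixes $(0,2\alpha)$. Let $T_2:=P_{Z\times\{0\}}$ and $S:=T_2T_1$.

Write $x_k=(h^{-1/2}\xi_k,0)$ and
$T_1x_k=(h^{-1/2}\xi_{k+1},\eta_k+\alpha)$, and put
$\zeta_k:=(\xi_{k+1}-\xi_k)/h$. Then
$u_{k,1}=(-h^{1/2}\zeta_k,-\eta_k-\alpha)\in A_1(T_1x_k)$. Monotonicity
gives, for every $t$,
\begin{equation}\label{e:compare}
\scal{\zeta_k-\gamma'(t)}{\xi_{k+1}-\gamma(t)}\leq-(\eta_k-\eta(t))^2.
\end{equation}
For $k=0$ and $t=0$, this implies $\|\zeta_0\|\leq\|\gamma'(0)\|$. Since $S$
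is nonexpansive, $\|\zeta_k\|\leq C\delta^{-1/2}$ for all $k$. Put
$e_k:=\xi_k-\gamma(kh)$, so that $e_0=0$. By Taylor's formula, for $k\leq n$,
\[
\big\|e_{k+1}-e_k-h\big(\zeta_k-\gamma'((k+1)h)\big)\big\|
\leq Ch^2\delta^{-3/2}.
\]
Taking the inner product with $e_{k+1}$ and using \eqref{e:compare} at
$t=(k+1)h$, we get $\|e_{k+1}\|\leq\|e_k\|+Ch^2\delta^{-3/2}$. Hence
$\|e_{n+1}\|\leq Ch\delta^{-3/2}$. One more application of
\eqref{e:compare} gives
\[
(\eta_n-\eta(1-\delta))^2\leq2C\delta^{-1/2}\|e_{n+1}\|
\leq2C^2h\delta^{-2}\leq2C^2.
\]
Since $\eta(1-\delta)=(r\log2)/8$ and $\|u_{n,1}\|\geq\eta_n$, we obtain
\eqref{e:goal} for the composition.

For the convex combination, let $\Theta(z,\tau):=(z,-\tau)$ and take
$T_2:=\Theta T_1\Theta$ instead. On $Z\times\{0\}$ we have
$\frac12(T_1+T_2)=P_{Z\times\{0\}}T_1$. So the orbit is unchanged,
$\|\bu_n\|=\|u_{n,1}\|$, and $K\leq2\alpha$.
\end{proof}

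\begin{corollary}
The following are equivalent.
\begin{enumerate}
\item $X$ is finite-dimensional.
\item The gap vectors are bounded along every orbit of every composition of
finitely many firmly nonexpansive mappings on $X$ with fixed points.
\item The same is true for every convex combination of such mappings.
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem~\ref{t:upper}, (i) implies (ii) and (iii). If $X$ is
infinite-dimensional, write it as an orthogonal sum of infinite-dimensional
subspaces $X_j$, $j\geq1$. On $X_j$, take the example \eqref{e:goal} with
$r=4^j$ and $n=n_j:=4^r$, and shrink it by the factor $2^{-j}$. The chosen
fixed points have norm at most $2^{1-j}\alpha$. Hence the componentwise
mappings are well defined on $X$, are firmly nonexpansive, and have fixed
points. For $x_0=0$, they satisfy
$\|\bu_{n_j}\|\geq2^{-j}(4^j(\log2)/8-2C)\to+\infty$.
\end{proof}

In these last examples, $S$ is asymptotically regular by \cite{BMMW}. The
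two steps of a sweep thus cancel in the limit, although neither of them
stays bounded.

\end{document}
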